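\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\IN}{\mathrm{in}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Random Networks and Their Dual Kernels:\\
A Short Proof from a Single Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Frostig and Singer proved that a randomly initialized network
approximates the compositional kernel of its architecture, and that tuning
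its last layer approximates every bounded-norm function in the space of that
kernel. We give a short proof of both results, for all computation skeletons
and for both bounded smooth activations and the ReLU. One moment of the
kernel error is carried through the network by the triangle inequality, and
one linear equation then produces the approximating function. The proof also
gives somewhat better bounds, which depend neither on the number of nodes nor
on the support of the data.
\end{abstract}

\section{Introduction}

A wide neural network computes a useful representation before it is trained.
Daniely, Frostig and Singer~\cite{DFS} made this precise for feed-forward
architectures of arbitrary topology. They attach a kernel to each
architecture and prove two statements. First, inner products in the random
representation are close to the kernel. Second, bounded linear functions of
the representation achieve nearly the same losses as bounded-norm functions
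in the kernel space. Each statement has one version for bounded smooth
activations and one for the ReLU.

We prove all four theorems. As in~\cite{DFS}, we split the error at a node
into a sampling error and an error inherited from earlier nodes. Three
changes remove most of the remaining work.

\begin{itemize}
\item \emph{The ReLU needs no calculus.} The original proof computes the
arc-cosine kernel, differentiates it in three variables, and bounds the
gradient near matrices with unit diagonal. We write a product of two
Gaussians as a difference of two squares. This shows directly that a ReLU
node never enlarges the inherited error, whatever its size.

\item \emph{The induction needs no good events.} Since that estimate is
global, there is no neighborhood in which the network must be kept. We
measure the error in an $L^p$ norm and obtain a scalar recursion in the
depth, with no union bound over nodes.

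\item \emph{Kernel spaces can be compared without learning theory.} The
original proof draws an auxiliary sample, applies a Rademacher bound to both
spaces, and runs projected stochastic gradient descent to find an expansion
with small $\ell^1$ norm. We solve a linear equation and apply the
Cauchy--Schwarz inequality twice.
\end{itemize}

The whole argument is in Section~\ref{sec:proofs}. It uses no result
of~\cite{DFS}.

\section{Related work}

\paragraph{Finite networks and their kernels.}
The closest work is~\cite{DFS}, and we know of no other proof of its theorems
in their full generality. Daniely~\cite{Daniely} uses them to analyze
stochastic gradient descent, and gives a ReLU variant that avoids the support
size but is cubic in the depth. More is known for fully connected networks.
Buchanan, Gilboa and Wright~\cite{BGW} obtain a better dependence on depth for
the ReLU by a much longer analysis. Basteri and Trevisan~\cite{BT} prove
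Gaussian approximation by a layerwise triangle inequality in Wasserstein
distance. Takhanov~\cite{Takhanov} propagates the variance of the empirical
kernel through the layers, and also passes from nearby kernels to nearby
function spaces in $L^2$. His approximation theorem has a better rate, but it
assumes four bounded derivatives and uses many independent networks in
parallel. Thus the idea of propagating a moment is already present
in~\cite{BT,Takhanov}.

\paragraph{Origins of the tools.}
Comparison of a kernel space with its random feature space goes back to Rahimi
and Recht~\cite{RR}. The approximant in Lemma~\ref{lem:transfer} is the ridge
regression solution, which Bach~\cite{Bach} used, together with integral
operators, for independent random features. The smooth case of
Lemma~\ref{lem:stable} rests on Price's identity~\cite{Price}, as does the
corresponding step of~\cite{DFS}. We derive it by the usual Gaussian
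interpolation. Lemma~\ref{lem:sample} is a moment form of the inequalities of
Hoeffding and Bernstein~\cite{BLM}. The ReLU kernel is usually handled
through the formula of Cho and Saul~\cite{CS}. The difference-of-squares
representation that replaces it here is classical, though we have not seen it
used for this stability estimate.

\section{Setting}

\paragraph{Notation.}
We write $[t]_+=\max(t,0)$, and $\|\Sigma\|_\infty$ for the largest absolute
value of an entry of a matrix $\Sigma$. The letters $G,H$ denote independent
standard Gaussians. Scalar functions act on vectors entrywise. The ball of
radius $R$ in a Hilbert space $\ch$ is $\ch^R$. The inner product and norm of
$L^2(\mu)$ carry the subscript $\mu$.

\paragraph{Input space and losses.}
An input is a sequence $\x=(\x^1,\ldots,\x^n)$ in
$\cx=(\mathbb{S}^{d-1})^n$. Fix a distribution $\cd$ on $\cx\times\cy$ and a
loss $\ell:\reals\times\cy\to[0,\infty)$ that is $L$-Lipschitz in its first
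argument. Put $\cl_\cd(h)=\E_{(\x,y)\sim\cd}\,\ell(h(\x),y)$. A class
$\mathcal{F}$ \emph{$\epsilon$-approximates} a class $\mathcal{F}'$ if each
$h'\in\mathcal{F}'$ admits an $h\in\mathcal{F}$ with
$\cl_\cd(h)\le\cl_\cd(h')+\epsilon$.

\paragraph{Activations.}
All activations are normalized so that $\E\sigma(G)^2=1$. This loses nothing,
since the initialization, the representation and the kernel of~\cite{DFS} all
divide each activation by its norm. The \emph{ReLU} is
$\sigma(t)=\sqrt2\,[t]_+$. An activation is \emph{$C$-bounded} if it has two
continuous derivatives and $|\sigma|,|\sigma'|,|\sigma''|\le C$.
Normalization forces $C\ge1$.

\section{Computation skeletons}

We recall the constructions of~\cite{DFS}. A \emph{skeleton} $\cs$ is a finite
directed acyclic graph with $n$ input nodes, one output node $o$, and an
activation $\sigma_v$ at each of its $|\cs|$ non-input nodes. The set of
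in-neighbors of $v$ is $\IN(v)$. The depth of $v$ is the length of a longest
path ending at $v$, and $D\ge1$ denotes the depth of $o$.

\subsection{From skeletons to networks}

Every non-input node is replaced by $r$ neurons. In matrix notation, the
random initialization of~\cite{DFS} gives the following representation.

\begin{definition}[Random representation of width $r$]
At the $i$th input node let $\Psi_v(\x)=\x^i$. At any other node let
\[
\Psi_v(\x)=\frac1{\sqrt r}\,\sigma_v\Bigg(\frac1{\sqrt{|\IN(v)|}}
\sum_{u\in\IN(v)}W_{uv}\Psi_u(\x)\Bigg)\in\reals^r ,
\]
where the matrices $\w=(W_{uv})$ have independent standard Gaussian entries.
The \emph{empirical kernel} is
$\kappa_\w(\x,\x')=\inner{\Psi_o(\x),\Psi_o(\x')}$, and $\ch_\w$ is its kernel
space.
\end{definition}

The ball $\ch_\w^R$ consists of the functions
$\x\mapsto\inner{\mathbf{a},\Psi_o(\x)}$ with $\|\mathbf{a}\|\le R$. These are
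the predictors obtained by tuning the last layer.

\subsection{From skeletons to kernels}

\begin{definition}[Compositional kernel]
Let $\hat\sigma(\rho)=\E\,\sigma(G)\sigma(\rho G+\sqrt{1-\rho^2}H)$. At the
$i$th input node let $\kappa_v(\x,\x')=\inner{\x^i,\x'^i}$. At any other node
let
\[
\kappa_v(\x,\x')=\hat\sigma_v\Bigg(\frac1{|\IN(v)|}
\sum_{u\in\IN(v)}\kappa_u(\x,\x')\Bigg).
\]
We write $\kappa_\cs=\kappa_o$, and $\ch_\cs$ for its kernel space.
\end{definition}

By induction, each $\kappa_v$ is a kernel with $\kappa_v(\x,\x)=1$. Indeed, on
a finite set of inputs the average above is the covariance of a centered
Gaussian vector $Z$ with unit variances, and the matrix of $\kappa_v$ is
$\E\,\sigma_v(Z)\sigma_v(Z)^\top$. For our activations $\hat\sigma$ is
continuous by dominated convergence, so $\kappa_\cs$, like $\kappa_\w$, is
continuous.

\section{Main results}

Assume that the activations of $\cs$ are all $C$-bounded or are all the ReLU.
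Let $\epsilon,R>0$ and $0<\delta<1$, and set
\[
B=\begin{cases}(2C^2)^D&\text{for $C$-bounded activations,}\\
8D&\text{for the ReLU.}\end{cases}
\]

\begin{theorem}\label{thm:kernel}
Let $r\ge 2B^2\log(6/\delta)/\epsilon^2$, with $\epsilon\le1$ in the ReLU
case. For each pair $\x,\x'\in\cx$,
\[
\Pr\big(|\kappa_\w(\x,\x')-\kappa_\cs(\x,\x')|\le\epsilon\big)\ge1-\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:space}
Let $r\ge 2B^2L^4R^4\log(6/\delta)/\epsilon^4$, with $\epsilon\le LR$ in the
ReLU case. With probability at least $1-\delta$, each of $\ch_\w^R$ and
$\ch_\cs^R$ $\epsilon$-approximates the other.
\end{theorem}

For comparison, here are the hypotheses of the four theorems
in~\cite[Section~5]{DFS}. The symbol $\gtrsim$ hides a universal constant,
and $\|\cd\|_0$ is the size of the support of $\cd$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
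Kernel & $C$-bounded &
$r\ge(4C^4)^{D+1}\epsilon^{-2}\log(8|\cs|/\delta)$\\
Kernel & ReLU &
$r\gtrsim D^2\epsilon^{-2}\log(|\cs|/\delta)$, \ $\epsilon\lesssim1/D$\\
Space & $C$-bounded &
$r\gtrsim L^4R^4(4C^4)^{D+1}\epsilon^{-4}
\log\big(LRC|\cs|/(\epsilon\delta)\big)$\\
Space & ReLU &
$r\gtrsim L^4R^4D^2\epsilon^{-4}\log(\|\cd\|_0|\cs|/\delta)$, \
$\epsilon\lesssim1/D$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:kernel} implies the first row with its explicit constant,
since $2\le4C^4$. In the other rows we take $\delta\le1/2$, as usual when
constants are hidden, so that $\log(6/\delta)\le4\log(1/\delta)$. In the third
row we may assume $\epsilon\le LRC$: all functions in the two balls are
bounded by $RC$, so otherwise the zero function approximates them. The fourth
row needs $\epsilon\lesssim LR$, as the remark below shows, and a constant in
this condition affects only the constant in the width.

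Our bounds are free of $|\cs|$, of $\|\cd\|_0$, and of the restriction
$\epsilon\lesssim1/D$. Moreover, the approximating ball has radius $R$,
where~\cite{DFS} has $\sqrt2R$.

\begin{remark}
The condition $\epsilon\lesssim LR$ is implicit in~\cite{DFS}, whose proof
invokes the ReLU kernel theorem at accuracy of order $(\epsilon/LR)^2$. For
$\epsilon>LR$, the zero function already approximates $\ch_\cs^R$, while the
reverse approximation can fail as $T=\epsilon/(LR)\to\infty$. To see this,
take $n=d=r=L=1$, one ReLU node with weight $G$, the loss $|\hat y-y|$, and
the single example $\x=1$, $y=\sqrt2R+2\epsilon$. Every function in
$\ch_\cs^{\sqrt2R}$ has loss at least $2\epsilon$. But $\ch_\w^R$ attains loss
$0$ when $G\ge1+\sqrt2\,T$, which has probability $e^{-O(T^2)}$. Without the
condition, the fourth row would allow $\delta=e^{-\Omega(T^4)}$.
\end{remark}

\subsection{Bias terms}

Both theorems also hold for the $\beta$-biased initialization and kernel
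of~\cite{DFS}, where $0\le\beta\le1$. These replace the matrices $\Sigma$ and
$\Lambda$ in~\eqref{eq:avg} below by $(1-\beta)\Sigma+\beta J$ and
$(1-\beta)\Lambda+\beta J$, with $J$ the all-ones matrix. The second matrix
keeps its unit diagonal and the difference of the two can only shrink, so the
proof is unchanged.

\section{Mathematical background}

\paragraph{Kernel spaces.}
The space of a kernel $\kappa$ is the Hilbert space $\ch$ of functions that
contains every $\kappa(\cdot,\x)$ and satisfies
$f(\x)=\inner{f,\kappa(\cdot,\x)}_\ch$. In particular,
$|f(\x)|\le\|f\|_\ch\sqrt{\kappa(\x,\x)}$. If $\kappa$ is continuous, so is
every $f\in\ch$.

\paragraph{Two facts from probability.}
Hoeffding's lemma~\cite[Chapter~2]{BLM} states that if $|\xi|\le\alpha$, then
$\E e^{t(\xi-\E\xi)}\le e^{\alpha^2t^2/2}$ for all real $t$. Gaussian
integration by parts states that
$\E\,Z_aF(Z)=\sum_b\Sigma_{ab}\,\E\,\partial_bF(Z)$ for $Z\sim N(0,\Sigma)$
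and continuously differentiable $F$ with bounded gradient. Here $\Sigma$ may
be singular.

\section{Proofs}\label{sec:proofs}

Throughout, we set
\[
p=2\log(6/\delta)>2,\qquad \tau=\delta^{1/p}\sqrt{p/r},
\]
and we measure a random matrix $\Gamma$ by the norm
$\|\Gamma\|_{(p)}=(\E\|\Gamma\|_\infty^p)^{1/p}$.

\subsection{The behavior of one activation}

For a positive semi-definite $2\times2$ matrix $\Sigma$, define
\[
\Phi_\sigma(\Sigma)=\E\,\sigma(Z)\sigma(Z)^\top,\qquad Z\sim N(0,\Sigma).
\]
The first lemma controls the inherited error and the second controls the
sampling error.

\begin{lemma}[Stability]\label{lem:stable}
Let $\Sigma,\Lambda$ be positive semi-definite, with
$\Lambda_{11}=\Lambda_{22}=1$. Then
$\|\Phi_\sigma(\Sigma)-\Phi_\sigma(\Lambda)\|_\infty$ is at most
$\|\Sigma-\Lambda\|_\infty$ for the ReLU, and at most
$2C^2\|\Sigma-\Lambda\|_\infty$ for $C$-bounded $\sigma$.
\end{lemma}

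\begin{proof}
Fix an entry $(i,j)$, possibly with $i=j$.

\emph{The ReLU.} Put $m=\sqrt{\Sigma_{ii}\Sigma_{jj}}$ and $c=\Sigma_{ij}$.
Rescaling $Z_i$ and $Z_j$ by reciprocal factors gives $Z_iZ_j=XY$, where $X,Y$
have variance $m$ and covariance $c$. (If $m=0$, take $X=Y=0$.) Now
$XY=(\frac{X+Y}2)^2-(\frac{X-Y}2)^2$, and the Gaussians $\frac{X\pm Y}2$ are
uncorrelated, hence independent, with variances $\frac{m\pm c}2$. Since
$\sigma(a)\sigma(b)+\sigma(-a)\sigma(-b)=2[ab]_+$ and $Z$ is symmetric,
\[
\Phi_\sigma(\Sigma)_{ij}=\E[Z_iZ_j]_+
=\E\Big[\frac{m+c}2\,G^2-\frac{m-c}2\,H^2\Big]_+ .
\]
The same formula holds for $\Lambda$, with $(1,\Lambda_{ij})$ in place of
$(m,c)$. Let $s=m-1$ and $t=c-\Lambda_{ij}$. As $[\,\cdot\,]_+$ is
$1$-Lipschitz and $\E G^2=\E H^2=1$, the two expectations differ by at most
\[
\frac{|s+t|}2+\frac{|s-t|}2=\max(|s|,|t|)\le\|\Sigma-\Lambda\|_\infty .
\]
The last step holds because $m$ lies between $\Sigma_{ii}$ and $\Sigma_{jj}$.

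\emph{$C$-bounded activations.} The function $\phi(z)=\sigma(z_i)\sigma(z_j)$
satisfies $\sum_{a,b}|\partial_a\partial_b\phi|\le4C^2$. Take
$Z'\sim N(0,\Lambda)$ independent of $Z$, and let
$U_\theta=Z\sin\theta+Z'\cos\theta$. Integration by parts in $Z$ and in $Z'$
gives
\begin{align*}
\frac{d}{d\theta}\,\E\phi(U_\theta)
&=\sum_a\E\,(Z_a\cos\theta-Z'_a\sin\theta)\,\partial_a\phi(U_\theta)\\
&=\sin\theta\cos\theta\sum_{a,b}(\Sigma-\Lambda)_{ab}\,
\E\,\partial_a\partial_b\phi(U_\theta).
\end{align*}
Integrate over $[0,\pi/2]$, where $\sin\theta\cos\theta$ has integral $1/2$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Let $\Gamma$ be the average of $r$ independent copies of
$\sigma(Z)\sigma(Z)^\top$, where $Z\sim N(0,\Sigma)$. Then
$\|\Gamma-\Phi_\sigma(\Sigma)\|_{(p)}$ is at most $C^2\tau$ for $C$-bounded
$\sigma$. For the ReLU it is at most $4\tau\|\Sigma\|_\infty$, provided that
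$r\ge4p$.
\end{lemma}

\begin{proof}
Let $\alpha=C^2$ in the first case. In the second, let $\alpha=4$ and assume
by homogeneity that $\|\Sigma\|_\infty=1$. Put $t=\sqrt{p/r}/\alpha$, fix an
entry $(i,j)$, and let $\xi=\sigma(Z_i)\sigma(Z_j)$. We claim that
\begin{equation}\label{eq:mgf}
\E e^{\pm t(\xi-\E\xi)}\le e^{\alpha^2t^2/2}=e^{p/(2r)} .
\end{equation}
In the first case this is Hoeffding's lemma. For the ReLU, Cauchy--Schwarz
gives $\E|\xi|^k\le\E\sigma(G)^{2k}=2^{k-1}(2k-1)!!\le4^{k-1}k!$. Since
$t\le1/8$, the claim follows from
\[
\E e^{\pm t\xi}\le1\pm t\,\E\xi+\sum_{k\ge2}4^{k-1}t^k
\le e^{\pm t\,\E\xi+8t^2}.
\]
Let $Y=\Gamma_{ij}-\E\xi$. By~\eqref{eq:mgf} and independence,
$\E e^{tr|Y|}\le2e^{p/2}$. The inequality $y^p\le(p/e)^pe^y$, valid for
$y\ge0$, yields
\[
\E|Y|^p\le2e^{p/2}\Big(\frac p{etr}\Big)^p
=2e^{-p/2}\big(\alpha\sqrt{p/r}\big)^p=\frac{(\alpha\tau)^p}3 .
\]
Sum over the three distinct entries.
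\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

Theorem~\ref{thm:kernel} follows from the next bound by Markov's inequality.

\begin{theorem}\label{thm:moment}
Let $r\ge B^2p/\epsilon^2$, with $\epsilon\le1$ in the ReLU case. Then for all
$\x_1,\x_2\in\cx$,
\[
\E|\kappa_\w(\x_1,\x_2)-\kappa_\cs(\x_1,\x_2)|^p\le\delta\epsilon^p .
\]
\end{theorem}

\begin{proof}
Consider the $2\times2$ matrices
$\Gamma_v=(\inner{\Psi_v(\x_i),\Psi_v(\x_j)})_{ij}$ and
$K_v=(\kappa_v(\x_i,\x_j))_{ij}$. Let $a_k$ be the maximum of
$\|\Gamma_v-K_v\|_{(p)}$ over nodes of depth at most $k$, so that $a_0=0$. The
assumption on $r$ says that $B\tau\le\delta^{1/p}\epsilon$, so it suffices to
prove $a_D\le B\tau$.

For a non-input node $v$ of depth at most $k$, put
\begin{equation}\label{eq:avg}
\Sigma=\frac1{|\IN(v)|}\sum_{u\in\IN(v)}\Gamma_u,\qquad
\Lambda=\frac1{|\IN(v)|}\sum_{u\in\IN(v)}K_u .
\end{equation}
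The matrix $\Lambda$ has unit diagonal, and $K_v=\Phi_{\sigma_v}(\Lambda)$. By
the triangle inequality, $\|\Sigma-\Lambda\|_{(p)}\le a_{k-1}$,
$\|\Sigma\|_{(p)}\le1+a_{k-1}$, and
\[
\|\Gamma_v-K_v\|_{(p)}\le\|\Gamma_v-\Phi_{\sigma_v}(\Sigma)\|_{(p)}
+\|\Phi_{\sigma_v}(\Sigma)-\Phi_{\sigma_v}(\Lambda)\|_{(p)} .
\]
Given all weights except those entering $v$, the matrix $\Sigma$ is fixed, and
the pre-activations of the $r$ neurons of $v$ on $(\x_1,\x_2)$ are independent
$N(0,\Sigma)$ vectors. Hence Lemma~\ref{lem:sample}, applied conditionally,
bounds the first term. Lemma~\ref{lem:stable} bounds the second.

For $C$-bounded activations we obtain $a_k\le C^2\tau+2C^2a_{k-1}$. As
$C\ge1$, this gives $a_k+\tau\le2C^2(a_{k-1}+\tau)$, and so
$a_D\le(2C^2)^D\tau$.

For the ReLU we have $r\ge64p$, and we obtain
$a_k\le4\tau(1+a_{k-1})+a_{k-1}$, that is,
$1+a_k\le(1+4\tau)(1+a_{k-1})$. As $8D\tau\le1$, it follows that
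$a_D\le e^{4D\tau}-1\le8D\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:space}}

We combine Theorem~\ref{thm:moment} with a deterministic lemma.

\begin{lemma}[Close kernels have close balls]\label{lem:transfer}
Let $\kappa_1,\kappa_2$ be continuous kernels on $\cx$ with spaces
$\ch_1,\ch_2$. Let $\mu$ be a distribution on $\cx$, and let $\eta>0$ satisfy
$\|\kappa_1-\kappa_2\|_{\mu\times\mu}\le\eta$. Then each $f_1\in\ch_1$ admits
an $f_2\in\ch_2$ with
\begin{equation}\label{eq:transfer}
\|f_2\|_{\ch_2}^2+\frac1\eta\|f_1-f_2\|_\mu^2\le\|f_1\|_{\ch_1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $g\in L^2(\mu)$, let $T_ig\in\ch_i$ represent the bounded functional
$f\mapsto\inner{f,g}_\mu$ on $\ch_i$. Taking $f=\kappa_i(\cdot,\x)$ and then
$f=T_ig$ shows that
\[
T_ig(\x)=\int\kappa_i(\x,\x')g(\x')\,d\mu(\x'),\qquad
\|T_ig\|_{\ch_i}^2=\inner{T_ig,g}_\mu .
\]
Thus $T_2$ is a bounded positive self-adjoint operator on $L^2(\mu)$, and we
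can solve
\[
T_2g+\eta g=f_1
\]
for $g\in L^2(\mu)$. Take $f_2=T_2g$. The left side of~\eqref{eq:transfer} is
then
\[
Q=\inner{T_2g,g}_\mu+\eta\|g\|_\mu^2=\inner{f_1,g}_\mu .
\]
Cauchy--Schwarz in $L^2(\mu\times\mu)$ gives
$\inner{(T_1-T_2)g,g}_\mu\le\eta\|g\|_\mu^2$, which says that
$\|T_1g\|_{\ch_1}^2\le Q$. Cauchy--Schwarz in $\ch_1$ now gives
$Q=\inner{f_1,T_1g}_{\ch_1}\le\|f_1\|_{\ch_1}\sqrt Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Let $\mu$ be the marginal of $\cd$ on $\cx$, and let
$\eta=\epsilon^2/(LR)^2$. By Jensen's inequality, Fubini's theorem, and
Theorem~\ref{thm:moment} at accuracy $\eta$,
\[
\E\|\kappa_\w-\kappa_\cs\|_{\mu\times\mu}^p
\le\iint\E|\kappa_\w(\x,\x')-\kappa_\cs(\x,\x')|^p\,d\mu(\x)\,d\mu(\x')
\le\delta\eta^p .
\]
So $\|\kappa_\w-\kappa_\cs\|_{\mu\times\mu}\le\eta$ with probability at least
$1-\delta$. In that case Lemma~\ref{lem:transfer} applies to the two kernels
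in either order. For each $f_1$ of norm at most $R$ in one space, it provides
an $f_2$ of norm at most $R$ in the other with
$\|f_1-f_2\|_\mu\le R\sqrt\eta$. Therefore
\[
\cl_\cd(f_2)\le\cl_\cd(f_1)+L\|f_1-f_2\|_\mu\le\cl_\cd(f_1)+\epsilon .
\qedhere
\]
\end{proof}

\section{Discussion}

\paragraph{The role of architecture.}
The topology enters the proof only through the averages in~\eqref{eq:avg}. The
norm of an average is at most the largest norm of its terms, however the terms
depend on one another. This is why the required width depends on the depth of
the skeleton and not on its size.

\paragraph{The role of the loss.}
The loss appears only in the last line. The proof shows that the two balls are
close in $L^2(\mu)$, and the approximant depends linearly on the target. For a
given $\eta$, the same event and the same approximant therefore serve all
labelings and all Lipschitz losses.

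\paragraph{Future work.}
Theorem~\ref{thm:space} keeps the fourth power of $LR/\epsilon$, which comes
from the square root in the bound $\|f_1-f_2\|_\mu\le R\sqrt\eta$. For
$C$-bounded activations the width also remains exponential in the depth. It
would be interesting to know whether the sharper rates
of~\cite{BGW,Takhanov} extend to all skeletons by an equally short argument.

\end{document}
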